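\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ENVY}{\mathsf{ENVY}}
\newcommand{\LOSS}{\mathsf{LOSS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Envy-Freeness under Uncertain Supply:\\ The Exact Exponent of the Efficiency Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items arrive one at a time and must be divided irrevocably among $n\ge2$ agents with additive values. Zeng and Psomas showed that fairness is compatible with Pareto efficiency when items are i.i.d.\ from a fixed, known distribution of finite support, and that in the worst case it rules out any nontrivial efficiency guarantee. We determine what fairness costs between these extremes, when the algorithm has an imperfect forecast of the items.

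If items are divisible and the supply of each type is known up to a given factor $1+\eps\le2$, then exact envy-freeness can be guaranteed in every arrival order while losing at most a $3\eps^{n/(n-1)}$ fraction of Pareto efficiency. The exponent is optimal for every $n$.

The same law governs $T$ independent indivisible items with values in $[0,1]$. Their distributions may be unknown, non-identical, continuous, correlated across agents and dependent on $T$. For fixed $n$, one sample per item suffices for expected envy $O(1)$ and expected efficiency loss $O((\log T/T)^{n/(2n-2)})$, provided that every agent's expected total value is $\Omega(T)$. This rate, including the logarithm, is worst-case optimal among all algorithms with expected envy at most $T^{1/2-\kappa}$, for any fixed $\kappa\in(0,1/2)$, even if they know the distributions. In this setting fairness therefore costs each agent $\Theta(\log T)$ items' worth of value when $n=2$, $\tilde\Theta(T^{1/4})$ when $n=3$, and $\tilde\Theta(T^{1/3})$ when $n=4$.
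\end{abstract}

\section{Introduction}

When divisible goods are shared among $n$ agents with additive values, fairness and efficiency do not conflict: a competitive equilibrium from equal incomes is both envy-free and Pareto efficient~\cite{Var}. To compute that equilibrium, however, one has to know the goods. A food bank must hand out today's donations before it sees tomorrow's.

Zeng and Psomas~\cite{ZP} settled this online problem at two extremes. Suppose that $T$ indivisible items are drawn i.i.d.\ from a known distribution of finite support, which stays fixed as $T$ grows. Then an algorithm can be Pareto efficient while every pair of agents is either envy-free up to one item or envy-free with high probability. If the items are chosen by an adversary, then sublinear envy already limits efficiency to the factor $1/n$ achieved by a random allocation. They asked what happens for adversaries between these two, and what happens when the distribution may depend on $T$.

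Most applications lie in between. A food bank knows that fresh produce comes in summer and canned goods in winter, and last year's records tell it roughly how much of each to expect. Its input is predictable without being stationary. \emph{How much efficiency must an envy-free algorithm give up when it knows the future only approximately?}

\subsection{Our Contributions}

We answer this question, up to constant factors for each $n$, in three models of increasing generality. We measure inefficiency by the \emph{loss}: an allocation has loss at most $\lambda$ if no allocation makes every agent more than $1/(1-\lambda)$ times better off.

In the first model items are divisible, and the supply of every type of item is known up to a factor $1+\eps$. An obvious algorithm divides the guaranteed supply according to a competitive equilibrium and splits any surplus equally. It is envy-free and has loss at most $\eps$. We show that the optimal worst-case loss of an envy-free algorithm is in fact between
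\[
\frac{1}{32n^3}\,\eps^{n/(n-1)}\qquad\text{and}\qquad 3\,\eps^{n/(n-1)}
\]
for all $n\ge2$ and $\eps\in(0,1]$ (Theorems~\ref{thm:types} and~\ref{thm:lbtypes}). Every additional agent changes the exponent.

Three agents show where the exponent comes from; we suppress constants. A staple that everyone values at $1$ arrives first. It is followed by either $1$ or $1+\eps$ units of a specialty that the agents value at $1$, $1-\eps$ and $1-\sqrt\eps$. Efficiency asks that agent~1 receive all of the specialty. If the surplus arrives, agents 1 and 2 are too alike for one to receive it without the other, and this threatens to make agent~3 envious of agent~2. We can give agent~3 part of the surplus, at a cost of $\eps\cdot\sqrt\eps$. Or we can make agent~2's bundle unattractive to agent~3 by putting $\sqrt\eps$ units of the specialty in it, at a cost of $\sqrt\eps\cdot\eps$. With more agents the chain is longer. Our upper bound shows that no instance is substantially worse than such a chain.

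The second model has no types. We define a Hellinger-like distance between a forecast and the actual items, which can be small even if they have no item in common. Suppose that this distance is known to be at most $h$, and that every agent values the forecast at $V$ or more. Our structural result (Theorem~\ref{thm:struct}) gives, for divisible items and fixed $n$, exact envy-freeness with loss $O((h^2/V)^{n/(2n-2)})$.

In the third model, $T$ indivisible items are drawn independently from arbitrary distributions on $[0,1]^n$. The algorithm is given only one sample from each distribution, and an adversary may reorder the items after seeing their values. For fixed $n$ we achieve expected envy $O(1)$. If every agent's expected total value is $\Omega(T)$, the expected loss is $O((\log T/T)^{n/(2n-2)})$ (Theorem~\ref{thm:sample}). The constants do not depend on the distributions. We prove a matching lower bound for every algorithm with expected envy at most $T^{1/2-\kappa}$, even if it knows the distributions and the order, and may split or discard items (Theorem~\ref{thm:lb}).

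For known distributions of finite support, the rounding method of~\cite{ZP} has no loss and expected envy $O(\sqrt T)$. So, up to logarithms, the worst-case tradeoff for independent items has only two points. Reducing envy below $c\sqrt T$, for a small constant $c$, costs as much as reducing it to a constant. Table~\ref{tab} collects the results. The lower bound uses non-identical distributions, and we do not claim that our rate is optimal for i.i.d.\ items in their natural order.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
Setting & Envy allowed & Optimal loss & Theorems\\ \hline
Divisible, supplies known up to $1+\eps$ & $0$ & $\Theta(\eps^{n/(n-1)})$ & \ref{thm:types}, \ref{thm:lbtypes}\\
Divisible, forecast within $h\le\sqrt V$ & $0$ & $\Theta((h^2/V)^{n/(2n-2)})$ & \ref{thm:struct}, \ref{thm:lbtypes}\\
Indivisible, independent, one sample & $O(1)$ to $T^{1/2-\kappa}$ & $\Theta((\log T/T)^{n/(2n-2)})$ & \ref{thm:sample}, \ref{thm:lb}
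\end{tabular}
\caption{Worst-case loss for fixed $n$. In the last row envy and loss are in expectation, and every agent's expected total value is $\Omega(T)$.}\label{tab}
\end{table}

All the upper bounds follow one plan. We first allow the algorithm to charge the agents money, in amounts fixed before any item arrives. With money, each kind of item can be handled separately. We locate a large gap in the agents' sorted values, and give a small part of the supply to all the agents above the gap. The agents below the gap dislike that part enough to tolerate any surplus that is later added to it. Finally, a fixed-point argument rescales the valuations so that all charges are equal, and then the money can be dropped.

\subsection{Related Work and Roadmap}

The closest work is that of Zeng and Psomas~\cite{ZP}; see also the journal version~\cite{BKPPZ}. They prove that every divisible instance has an efficient allocation in which any two agents either hold identical bundles or strictly prefer their own. For a \emph{fixed} forecast with finitely many types, this gives envy-freeness with no loss once $\eps$ is small enough. How small depends on the values, and Theorem~\ref{thm:types} is the optimal statement that is uniform over them. One of their operations removes an indifference by handing an agent an item that another agent dislikes. Our construction builds on this idea, and applies it when doing so is not free.

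If efficiency is ignored, the optimal envy is $\tilde\Theta(\sqrt T)$ against an adaptive adversary~\cite{BKPP}. Against an oblivious adversary, online discrepancy methods~\cite{ALS,KRR} give envy $O(\sqrt{\log T})$ with high probability, as shown by Halpern et al.~\cite{HPVX}. They also obtain constant envy when all values are i.i.d.\ across agents and items. For unknown i.i.d.\ input, the PACE algorithm has been shown to achieve $\tilde O(\sqrt T)$ additive error in both envy and welfare, with bounds that degrade as the input departs from stationarity~\cite{GKP,YLGK}.

Yang, Kumar and Kroer~\cite{YKK} study independent, non-identical items with one sample each. They obtain $\tilde O(1/T)$ average regret for Nash welfare and other generalized means. Offline, maximizing Nash welfare over fractional allocations eliminates envy. Theorem~\ref{thm:lb} shows that online the two goals separate: for $n\ge3$, an algorithm with that expected regret on our hard instances has expected envy $\Omega(\sqrt T)$ on them.

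Other work uses predictions to approximate fairness notions for indivisible goods~\cite{MP,NT}, including through quotas planned for each type~\cite{CTGW}. Sinclair et al.~\cite{SJBY} use confidence bounds to trade envy against waste in a different model, where the supply is fixed and the agents arrive.

We borrow several tools. Fixed points over welfare weights go back to Negishi~\cite{Neg} and were applied to envy-freeness in~\cite{CT,EMZ}. That payments can make a welfare-maximizing allocation envy-free is classical; see~\cite{HS}. Swapping samples with real values is standard in single-sample prophet inequalities~\cite{RWW}. Our rounding step combines the theorem of Kulkarni, Reis and Rothvoss~\cite{KRR} with bit-by-bit rounding~\cite{LSV}, much as in~\cite{HPVX}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:upper} proves the upper bounds for known types and for independent items. The latter relies on the structural result, which is proved in Section~\ref{sec:struct}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} discusses computation and open problems.

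\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ agents. An \emph{item} is a vector $a\in[0,1]^n$, worth $v_i(a)=a_i$ to agent $i$. An \emph{instance} $I$ is a finite sequence of items. A \emph{bundle} contains a fraction of each item, and we extend every function on items additively to bundles and instances. A fractional allocation $X=(X_1,\dots,X_n)$ divides every item among the agents. We write $A$ for an integral allocation. A \emph{rule} is a deterministic online algorithm for divisible items: it maps the sequence of items seen so far to a division of the latest one. Constants in asymptotic notation may depend on $n$, unless they are called absolute.

\paragraph{Adversary Models.}
The algorithm is given an instance $\hat I$, the \emph{forecast}. We write $V=\min_i v_i(\hat I)$. The actual instance $I$ is related to $\hat I$ in one of three ways.

(1) \textbf{Supplies known up to a factor.} Two nonzero items have the same \emph{type} if one is a positive multiple of the other. We call $I$ an \emph{$\eps$-enlargement} of $\hat I$ if, for every type, the sum of the items of that type in $I$ is between $1$ and $1+\eps$ times the corresponding sum in $\hat I$. Two-sided errors reduce to this case by scaling the forecast down. The algorithm knows $\eps$.

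(2) \textbf{A nearby forecast.} A \emph{cone} is an intersection of at most $n+1$ sets of the form $\{a:\langle c,a\rangle\ge0\}$ or $\{a:\langle c,a\rangle>0\}$. A \emph{test} is a function
\[
f(a)=(\alpha a_i-\beta a_j)^+\cdot\mathbf 1[a\in K],
\]
where $i,j$ are agents, $\alpha,\beta\in[0,1]$, $K$ is a cone, and $x^+=\max\{x,0\}$. Let
\[
\dist(I,\hat I)=\sup_{\text{tests }f}\Big|\sqrt{f(I)}-\sqrt{f(\hat I)}\Big|.
\]
The algorithm knows a number $h>0$ with $\dist(I,\hat I)\le h$.

Neither (1) nor (2) restricts the arrival order. Our guarantees in these models hold on every admissible instance, and hence against an adaptive adversary.

(3) \textbf{Independent items with one sample.} The adversary picks $T\ge2$ and distributions $D_1,\dots,D_T$ on $[0,1]^n$. Each $D_t$ contributes one draw to $\hat I$ and one to $I$, and all $2T$ draws are independent. The adversary sees the draws and orders $I$, but does not see the algorithm's coins. We write $\mu=\min_i\E[v_i(I)]$ and assume $\mu>0$.

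\paragraph{Fairness and Efficiency.}
Let $\ENVY(X)=\max_{i,j}\,(v_i(X_j)-v_i(X_i))$, which is nonnegative. The allocation is \emph{envy-free} if this is zero. Let $\LOSS(X)$ be the least $\lambda\in[0,1]$ for which no fractional allocation $Y$ of the same instance has $(1-\lambda)v_i(Y_i)>v_i(X_i)$ for all $i$. In the terminology of~\cite{ZP}, $X$ is then $(1-\lambda)$-Pareto efficient.

Let $\mathcal W$ be the probability simplex in $\mathbb R^n$. Given \emph{weights} $w\in\mathcal W$, write $u_i=w_iv_i$ and $p_w(a)=\max_iu_i(a)$. Thus $p_w(I)$ is the largest weighted welfare attainable on $I$, and $p_w(I)\ge\frac1n\min_iv_i(I)$. The \emph{waste} of $X$ is $p_w(I)-\sum_iu_i(X_i)$. Taking the $w$-weighted sum of the inequalities in the definition of loss shows that
\begin{equation}\label{eq:cert}
\text{if the waste of $X$ is at most $\lambda\,p_w(I)$, then }\LOSS(X)\le\lambda.
\end{equation}

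\section{When a Forecast Reconciles Fairness and Efficiency}\label{sec:upper}

Section~\ref{sec:tariff} reduces our problem to one with money. Section~\ref{sec:warm} solves that problem in model (1), where the main idea is easiest to see. Section~\ref{sec:sample} treats independent items.

\subsection{Tariffs and Lots}\label{sec:tariff}

Fix a forecast $\hat I$ with $V>0$ and a set $\mathcal I$ of admissible instances that contains $\hat I$.

\begin{definition}
A \emph{$\lambda$-tariff} for weights $w$ is a rule together with a payment vector $P\in\mathbb R^n_{\ge0}$, such that $\sum_iP_i\ge p_w(\hat I)/4$ and on every $I\in\mathcal I$ the rule's allocation $X$ satisfies:
\begin{itemize}
\item[(T1)] $u_i(X_i)-P_i\ge u_i(X_j)-P_j$ for all $i,j$;
\item[(T2)] $u_i(X_i)\ge P_i$ for all $i$;
\item[(T3)] the waste of $X$ is at most $\lambda\,p_w(I)$.
\end{itemize}
\end{definition}

The payments do not depend on $I$. This is what allows a single choice of weights to equalize them on all instances at once.

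\begin{lemma}\label{lem:fix}
Suppose that every $w\in\mathcal W$ has a $\lambda$-tariff. Then there are weights $w$ and a rule that, on every $I\in\mathcal I$, is envy-free and has waste at most $\lambda\,p_w(I)$. Moreover, $w_iv_i(\hat I)\ge p_w(\hat I)/(4n)$ for every $i$.
\end{lemma}

\begin{proof}
The set of rules is a product of simplices, one for each history, so it is convex and, in the product topology, compact. On a fixed instance, each $v_i(X_j)$ is a linear function of finitely many coordinates of the rule. By (T2) for $\hat I$, the payments of any tariff lie in the box $\mathcal P=[0,\max_iv_i(\hat I)]^n$. The triples $(w,\text{rule},P)$ that form a $\lambda$-tariff are therefore a compact set. For fixed $w$, the conditions are linear in the rule and $P$. It follows that
\[
\Gamma(w)=\{P: P\text{ is the payment vector of some $\lambda$-tariff for }w\}
\]
has nonempty convex values and a compact graph. Kakutani's theorem gives a fixed point $(w,P)$ of the correspondence
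\[
(w,P)\mapsto\Big(\operatorname*{arg\,min}_{w'\in\mathcal W}\langle w',P\rangle\Big)\times\Gamma(w)
\]
on $\mathcal W\times\mathcal P$. If $w_i>0$, then $P_i=\min_jP_j$. If $w_i=0$, then $P_i=0$ by (T2), and again $P_i=\min_jP_j$. So all payments are equal. By (T2) for $\hat I$, we get $w_iv_i(\hat I)\ge P_i\ge p_w(\hat I)/(4n)>0$. Take a rule that forms a tariff with $P$. Cancelling the payments in (T1) and dividing by $w_i$ gives envy-freeness.
\end{proof}

The bound on the weights also limits what a single agent can gain. A reallocation that harms nobody raises agent $i$'s value by at most $4n\lambda\,v_i(\hat I)\,p_w(I)/p_w(\hat I)$.

We assemble tariffs from simple parts. A \emph{lot} has a nonempty set $O$ of owners and a price $Q\ge0$, both fixed in advance. The rule distributes each arriving item among the lots, and the contents of a lot are split equally among its owners. A lot is \emph{well priced} if, on every $I\in\mathcal I$, its final contents $B$ satisfy
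\[
u_i(B)\ge Q\ \text{ for all }i\in O,\qquad u_j(B)\le Q\ \text{ for all }j\notin O.
\]

\begin{lemma}\label{lem:lots}
If all lots are well priced and each price is split equally among the lot's owners, then (T1) and (T2) hold.
\end{lemma}

\begin{proof}
The quantity $u_i(X_j)-P_j$ is the sum of $(u_i(B)-Q)/|O|$ over the lots that $j$ owns. Among all lots, these terms are nonnegative for those that $i$ owns and nonpositive for the others. So the sum is largest, and is nonnegative, when $j=i$.
\end{proof}

Two kinds of lot are always well priced. One is a lot owned by everyone at price $0$. The other is a lot owned by one agent $i$, filled with items on which $u_i=p_w$ until $u_i(B)$ equals the price, provided that enough such items are sure to arrive.

\subsection{Warm-up: Supplies Known up to a Factor}\label{sec:warm}

\begin{theorem}\label{thm:types}
Let $\eps\in(0,1]$ and let $\hat I$ be a forecast with $V>0$. There is a rule whose fractional allocation, on every $\eps$-enlargement of $\hat I$, is envy-free and has loss at most $3\eps^{n/(n-1)}$.
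\end{theorem}

\begin{proof}
Put $\eta=\eps^{1/(n-1)}$. By Lemma~\ref{lem:fix} and~\eqref{eq:cert}, it suffices to give a $3\eps\eta$-tariff for each $w$. We create separate lots for each type. Take the forecast supply of the type as its unit, so that between $1$ and $1+\eps$ units arrive. Number the agents so that their weighted values for one unit are $U_1\ge\dots\ge U_n$, and put $G_k=U_1-U_k$.

Suppose first that $G_n\le2\eta U_1$. The first unit goes to a lot owned by agent~1 at price $U_1$. The rest goes to a lot owned by everyone at price $0$. The waste is at most $\eps G_n\le2\eps\eta U_1$.

Otherwise $U_1>0$ and $\eta<1/2$. Let $k\le n-1$ be the largest index with $G_k\le\eta G_{k+1}$, which exists because $G_1=0$. By maximality,
\[
G_{k+1}\ge\eta^{n-1-k}G_n>2\eta^{n-1}U_1=2\eps U_1.
\]
Hence $\theta=2\eps U_1/G_{k+1}$ is less than $1$. The first $1-\theta$ units go to a lot owned by agent~1 at price $(1-\theta)U_1$. The rest, between $\theta$ and $\theta+\eps$ units, goes to a lot owned by $\{1,\dots,k\}$ at price $\theta U_k$. Its owners value it at no less than this price. Also,
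\[
\theta(U_k-U_{k+1})=\theta(G_{k+1}-G_k)\ge\theta G_{k+1}/2=\eps U_1,
\]
so $(\theta+\eps)U_{k+1}\le\theta U_k$, and the lot is well priced. The waste is at most $(\theta+\eps)G_k\le(\theta+\eps)\eta G_{k+1}\le3\eps\eta U_1$.

In both cases the prices total at least $U_1/2$; in the second case we use $U_k\ge(1-\eta)U_1$. The values $U_1$ sum over the types to $p_w(\hat I)\le p_w(I)$. Lemma~\ref{lem:lots} completes the proof.
\end{proof}

\subsection{Beyond Types: Independent Items from One Sample}\label{sec:sample}

Theorem~\ref{thm:types} does not apply to samples, because with continuous distributions no sampled type need ever arrive. We use the following structural result instead.

\begin{theorem}\label{thm:struct}
For every $n\ge2$ there is a constant $C_n$ with the following property. For every forecast $\hat I$ and every $h>0$, there are weights $w$ and a rule whose fractional allocation, on every $I$ with $\dist(I,\hat I)\le h$, is envy-free and has waste at most $\lambda\,p_w(I)$, where
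\[
\lambda=\min\big\{1,\;C_n\,(h^2/V)^{n/(2n-2)}\big\}
\]
(and $\lambda=1$ if $V=0$). In particular, its loss is at most $\lambda$.
\end{theorem}

To apply it, we need to know that a sample is a nearby forecast and that fractional decisions can be rounded online. Both lemmas use standard methods and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sample}
There is an absolute constant $C$ such that, in model (3), $\dist(I,\hat I)\le Cn\sqrt{\log T}$ with probability at least $1-T^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let an instance with $T$ items and a fractional allocation $X$ of it be fixed in advance and revealed item by item. A randomized online algorithm produces an integral allocation $A$ such that, for all $i,j$, we have $|v_i(A_j)-v_i(X_j)|\le1+|Z_{ij}|$ with $\E[\exp(Z_{ij}^2/(10n)^2)]\le2$.
\end{lemma}

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Round the values in the sample down to multiples of $1/T$. Take the rule of Theorem~\ref{thm:struct} for this forecast, with $h=Cn\sqrt{\log T}$.
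\item When an item arrives, round its values in the same way and ask the rule how to divide it.
\item Pass the item and its division to the algorithm of Lemma~\ref{lem:round}, which picks the recipient.
\end{enumerate}
The only purpose of rounding values is to leave finitely many forecasts, so that the choice of a rule raises no question of measurability.

\begin{theorem}\label{thm:sample}
In model (3), Algorithm 1 allocates every item to a single agent and has $\E[\ENVY(A)]=O(1)$. With probability $1-O(T^{-2})$,
\[
\ENVY(A)=O\big(\sqrt{\log T}\big)\qquad\text{and}\qquad\LOSS(A)=O\big((\log T/\mu)^{n/(2n-2)}\big).
\]
The bound on the loss also holds in expectation. All constants depend only on $n$.
\end{theorem}

\begin{proof}
Let $X$ be the rule's allocation. It is determined by the draws and their order, so Lemma~\ref{lem:round} applies once we condition on these. It shows that $\rho=\max_{i,j}|v_i(A_j)-v_i(X_j)|$ has expectation $O(1)$, and is $O(\sqrt{\log T})$ with probability at least $1-T^{-2}$.

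The rounded items also follow model (3). By Lemma~\ref{lem:sample}, with probability at least $1-T^{-2}$ the conclusions of Theorem~\ref{thm:struct} hold for the rounded values. Rounding changes the value of any bundle by at most $1$, so in this event $\ENVY(A)\le1+2\rho$. Envy never exceeds $T$, and both claims about envy follow.

For the loss we may assume $\mu\ge16\ln T$, as otherwise the claim is trivial. By a Chernoff bound, with probability at least $1-2nT^{-2}$ every agent values both the sample and the instance at $\mu/2$ or more. Then the rounded forecast has $V\ge\mu/4$, and $p_w(I)\ge\mu/(2n)$. If all these events occur, the waste of $A$ under the true values is at most $\lambda\,p_w(I)+1+\rho$. By~\eqref{eq:cert},
\[
\LOSS(A)=O\big((\log T/\mu)^{n/(2n-2)}\big)+O\big(\sqrt{\log T}/\mu\big).
\]
Since $n/(2n-2)\le1$ and $\mu\le T$, the first term dominates both the second term and the failure probability.
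\end{proof}

For comparison, suppose that the $D_t$ are known and have finite support. Following~\cite{ZP}, take an equal-income equilibrium of the expected supply and assign each item at random according to its equilibrium shares. The outcome maximizes a positively weighted welfare, so it is Pareto efficient. Each difference $v_i(A_j)-v_i(A_i)$ is a sum of $T$ independent terms in $[-1,1]$ and has mean at most $0$. So the expected envy is $O(\sqrt T)$.

\section{Achieving Envy-Freeness Near a Forecast}\label{sec:struct}

In this section we prove Theorem~\ref{thm:struct}. Let $\mathcal I=\{I:\dist(I,\hat I)\le h\}$. We may assume that $h^2/V$ is below a small constant depending on $n$. Otherwise $\lambda=1$ for a suitable $C_n$, and we split every item equally.

Fix weights $w$, for which we will build a tariff. Put
\[
M=p_w(\hat I),\qquad\eps=h/\sqrt M,\qquad\eta=\eps^{1/(n-1)},\qquad L=\eta h\sqrt M=\eps^{n/(n-1)}M.
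\]
Since $M\ge V/n$, we have $\eps^2\le nh^2/V$, so $\eps$ is small. In particular $\eps\le\eta\le1$ and $h^2\le L\le\eps M$.

If a test has value $x$ on $\hat I$, then its value on any $I\in\mathcal I$ lies between
\[
\lo(x)=\big((\sqrt x-h)^+\big)^2\qquad\text{and}\qquad\hi(x)=(\sqrt x+h)^2.
\]
Both functions are nondecreasing, and
\begin{equation}\label{eq:lohi}
\hi(x)-\lo(x)\le4h\sqrt x+h^2,\qquad\lo(x)\ge x/2-h^2,\qquad\hi(x)\le2x+2h^2.
\end{equation}

\subsection*{Classes}

Each item ranks the agents by weighted value, with ties broken by index. When we consider the items with a given ranking, we renumber the agents so that $u_1\ge\dots\ge u_n$ on these items, and put $g_k=u_1-u_k$. A lot $B$ of such items owned by $\{1,\dots,k\}$ contributes at most $g_k(B)$ to the waste.

For $n=2$, a \emph{class} consists of the items with a given ranking. For $n\ge3$, a class is specified by a ranking and by the largest index $r$ with $g_r\le\eta u_1$. A ranking is defined by $n-1$ homogeneous linear inequalities, and $r$ by at most two more. So every class is a cone, and the restrictions of $u_1$ and $g_k$ to it are tests.

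For a given class, let $J$ and $\hat J$ denote its items in $I$ and in $\hat I$. Put
\[
m=u_1(\hat J)\le M,\qquad\Delta=\hi(m)-\lo(m)\le4h\sqrt m+h^2.
\]
Note that $\eta\Delta\le5L$.

\begin{lemma}\label{lem:class}
The items of each class can be placed online into well-priced lots that contribute $O(L)$ to the waste and whose prices total at least $m/2-O(\eps M)$. The constants are absolute.
\end{lemma}

The simplest option is the \emph{quota scheme}. It fills a lot owned by agent~1, at price $\lo(m)$, until the lot's $u_1$-value reaches that price. The overflow, whose $u_1$-value is at most $\Delta$, goes to a lot owned by everyone at price $0$. These lots are well priced and $\lo(m)\ge m/2-h^2$. So whenever we use this scheme, only its waste needs to be checked.

\subsection*{Three or More Agents}

Unlike a type, a class contains different items, and the adversary decides which of them come last. We therefore divert a fixed fraction of \emph{every} item to the shared lot, so that the diverted part is representative. The index $r$ bounds the cost of the overflow, whatever it consists of.

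\begin{proof}[Proof of Lemma~\ref{lem:class} for $n\ge3$]
If $r=n$, the quota scheme has waste at most $\eta\Delta\le5L$. If $h\sqrt m\le320L$, it has waste at most $\Delta=O(L)$. So assume $r<n$ and $h\sqrt m>320L$. Then $\Delta\le5h\sqrt m$, and
\[
\sigma=\frac{20L}{h\sqrt m}=20\eta\sqrt{M/m}\qquad\text{satisfies}\qquad\eta\le\sigma<\frac1{16}.
\]

\emph{Finding a gap.} Put $G_k=g_k(\hat J)$. We have $G_1=0$ and, by the definition of $r$, $G_{r+1}\ge\eta m$. Let $k\le r$ be the largest index with $G_k\le\sigma G_{k+1}$, and write $G=G_{k+1}$. Using maximality, then $r-k\le n-2$, and then $n\ge3$, we get
\[
G\ge\sigma^{r-k}G_{r+1}\ge\sigma^{n-2}\eta m\ge\sigma\eta^{n-2}m=20\eps\sqrt{Mm}=20h\sqrt m.
\]
Thus $\theta=20h\sqrt m/G$ is at most $1$, and $h^2\le L\le G/6400$. By~\eqref{eq:lohi},
\[
\lo(G)-\hi(G_k)\ge G/2-2\sigma G-3h^2\ge G/4.
\]
We conclude that
\begin{equation}\label{eq:gap}
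\theta\big(\lo(G)-\hi(G_k)\big)\ge5h\sqrt m\ge\Delta
\qquad\text{and}\qquad
\theta\hi(G_k)\le2\theta\sigma G+2h^2\le802L.
\end{equation}

\emph{The lots.} The first lot is owned by agent~1 at price $(1-\theta)\lo(m)$. It receives a $1-\theta$ fraction of each item until its $u_1$-value reaches this price. That happens because $u_1(J)\ge\lo(m)$, so the lot is well priced. Everything else goes to a lot $B$ owned by $\{1,\dots,k\}$ at price
\[
Q=\theta\big(\lo(m)-\hi(G_k)\big).
\]
This price is nonnegative by~\eqref{eq:gap}, because $m\ge G$. The lot $B$ consists of a $\theta$ fraction of every item of $J$, together with an overflow of $u_1$-value at most $\Delta$. Hence
\[
u_k(B)\ge\theta\big(u_1(J)-g_k(J)\big)\ge Q.
\]
Moreover, $u_1(B)=u_1(J)-(1-\theta)\lo(m)\le\theta\lo(m)+\Delta$. So by~\eqref{eq:gap},
\[
u_{k+1}(B)=u_1(B)-g_{k+1}(B)\le\theta\lo(m)+\Delta-\theta\lo(G)\le Q.
\]
All items in $B$ have the same ranking, so these two inequalities show that $B$ is well priced.

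\emph{Waste and prices.} Since $k\le r$, every item of the class has $g_k\le\eta u_1$. The waste is therefore at most $g_k(B)\le\theta\hi(G_k)+\eta\Delta\le807L$. The prices total $\lo(m)-\theta\hi(G_k)\ge m/2-803L$.
\end{proof}

\subsection*{Two Agents}

For $n=2$ we have $L=h^2$, and a single threshold on the difference in values is too coarse. We use a geometric sequence of thresholds.

\begin{proof}[Proof of Lemma~\ref{lem:class} for $n=2$]
Write $g=g_2$ and $G=g(\hat J)$. If $G\le1300h^2$, the quota scheme has waste at most $g(J)\le\hi(G)=O(h^2)$. Otherwise put $\gamma=256h^2/G<1$, and let $\ell\ge0$ be the least integer with $2^{-\ell}\gamma\le\eps$. Split the class into the parts
\begin{gather*}
K_*=\{g>\gamma u_1\},\qquad K_\ell=\{g\le2^{-\ell}\gamma u_1\},\\
K_s=\{2^{-s-1}\gamma u_1<g\le2^{-s}\gamma u_1\}\quad(0\le s<\ell).
\end{gather*}
Each part is defined by at most three inequalities, counting the ranking, so it is a cone. Let $m_*,m_0,\dots,m_\ell$ be the $u_1$-values of the parts in the forecast. Then $m_*\le G/\gamma$, $m_\ell\le M$, and $m_s\le2^{s+1}G/\gamma$ for $s<\ell$.

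Agent~1 owns a lot $B$ at price $Q=\lo(m_*)+\sum_{s=0}^\ell\lo(m_s)$. It receives every item in $K_*$. For each $s\le\ell$, it receives the items in $K_s$ until their $u_1$-value reaches $\lo(m_s)$. The overflow $B'$ is owned by both agents at price $0$. Using~\eqref{eq:lohi} and $\sqrt{\gamma G}=16h$, the waste is at most
\begin{align*}
g(B')&\le\sum_{s<\ell}2^{-s}\gamma\Big(4h\sqrt{2^{s+1}G/\gamma}+h^2\Big)+\eps\big(4h\sqrt M+h^2\big)\\
&\le64\sqrt2\,h^2\sum_{s\ge0}2^{-s/2}+2h^2+5h^2\;\le\;320h^2.
\end{align*}
Only the items in $K_*$ make $u_1(B)$ uncertain, so
\[
Q\le u_1(B)\le Q+4h\sqrt{G/\gamma}+h^2=Q+G/4+h^2.
\]
Also $g(B)=g(J)-g(B')\ge G/2-321h^2$. Therefore $u_2(B)=u_1(B)-g(B)\le Q-G/4+322h^2\le Q$, and $B$ is well priced. Finally, $\ell\le\log_2(1/\eps)+1$ and $h^2=\eps^2M$ give $Q\ge m/2-(\ell+2)h^2\ge m/2-4\eps M$.
\end{proof}

\subsection*{Combining the Classes}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
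Apply Lemma~\ref{lem:class} to each of the at most $n\cdot n!$ classes. Lemma~\ref{lem:lots} gives (T1) and (T2). The values $m$ sum to $M$, so the payments total at least $M/2-O(n\cdot n!\,\eps M)$. This is at least $M/4$ because $\eps$ is small. By (T2), every $I\in\mathcal I$ has $p_w(I)\ge\sum_iP_i\ge M/4$. The total waste is therefore
\[
O(n\cdot n!\,\eps^{n/(n-1)}M)\le C_n\,(h^2/V)^{n/(2n-2)}\,p_w(I),
\]
with $C_n$ independent of $w$. The waste is also at most $p_w(I)$. So every $w$ has a $\lambda$-tariff, and Lemma~\ref{lem:fix} applies.
\end{proof}

\section{When Fairness Must Cost Efficiency}\label{sec:lower}

Both lower bounds use the same two types of item, with a parameter $\eta\in(0,1)$. A \emph{staple} is worth $1$ to everyone. A \emph{specialty} is worth $1-\delta_i$ to agent $i$, where
\[
\delta_1=0,\qquad\delta_i=\eta^{\,n+1-i}\quad(2\le i\le n).
\]
The staples arrive first. The next lemma shows that agent $n$'s share of them must be matched to the number of specialties, which is not yet known. Too large a share causes envy, and too small a share causes inefficiency.

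\begin{lemma}\label{lem:chain}
Let $X$ be a fractional allocation of $R>0$ staples and $S$ specialties, possibly with parts of items discarded. Let $E=\ENVY(X)$, let $r_n$ be the amount of staples that agent $n$ holds, and let $W=R+S-\sum_iv_i(X_i)$. Then:
\begin{enumerate}
\item[(a)] $r_n\le\frac{R+S}n+E$;
\item[(b)] $W\ge\eta\big(\frac{R+S}n-r_n-(n-1)E-\eta^{n-1}S\big)$;
\item[(c)] if $\frac{R+S}n\ge S+E$, then $\LOSS(X)\ge\frac{W}{n(R+S)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let agent $i$ hold $r_i$ staples and $s_i$ specialties, and put $c_i=r_i+s_i$. Let $d$ be the amount discarded. Then $\sum_ic_i=R+S-d$ and $W=d+\sum_i\delta_is_i$.

(a) Every agent $i$ has $c_i\ge v_i(X_i)\ge v_i(X_n)-E\ge r_n-E$. Average over $i$.

(b) Agent $i+1$ envies agent $i$ by at most $E$, so $c_i\le c_{i+1}+\delta_{i+1}s_i+E$. For $i=1$ we have $\delta_2s_1\le\eta^{n-1}S$. For $2\le i<n$ we have $\delta_{i+1}s_i=\delta_is_i/\eta$. At the end of the chain, $c_n=r_n+\delta_ns_n/\eta$. Summing along the chain gives
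\[
\max_ic_i\le r_n+(n-1)E+\eta^{n-1}S+\frac1\eta\sum_i\delta_is_i.
\]
The claim follows because $\frac{R+S}n\le\max_ic_i+\frac d\eta$.

(c) For every $j$ we have $v_1(X_1)\ge c_j-E\ge v_j(X_j)-E$. Averaging over $j$ gives $v_1(X_1)+\frac Wn\ge\frac{R+S}n-E\ge S$. The targets $v_i(X_i)+\frac Wn$ sum to $R+S$. We can therefore meet all of them by giving agent~1 every specialty and dividing the staples suitably. Every agent gains $W/n$, and no agent's value exceeds $R+S$.
\end{proof}

\begin{theorem}\label{thm:lbtypes}
For all $n\ge2$ and $\eps\in(0,1]$ there is a forecast with two types such that every rule that is envy-free on all its $\eps$-enlargements has loss at least $\eps^{n/(n-1)}/(32n^3)$ on one of them. This holds even if items may be discarded.
\end{theorem}

\begin{proof}
Let $\eta=(\eps/(4n))^{1/(n-1)}$. Since $4n\le8^{n-1}$, we have $\eta\ge\eps^{1/(n-1)}/8$. The forecast consists of $R=2(n-1)$ staples followed by one specialty. It is an enlargement of itself, so Lemma~\ref{lem:chain}(a) gives $r_n\le(R+1)/n$. Now append a further $\eps$ units of specialty, which does not change $r_n$. By part (b) with $S=1+\eps\le2$, we get $W\ge\eta(\eps/n-2\eta^{n-1})=\eta\eps/(2n)$. Since $R\ge(n-1)S$ and $R+S\le2n$, part (c) gives loss at least $\eta\eps/(4n^3)$.
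\end{proof}

The same instances show that Theorem~\ref{thm:struct} is tight whenever $h\le\sqrt V$. Multiply all supplies by a number $N>0$, chosen so that the forecast has the desired value of $V$; then $N\le V$. Tests are homogeneous and bounded by $1$, so the two instances are at distance at most $\eps\sqrt N/2$. It remains to take $\eps=h/\sqrt V$.

\begin{theorem}\label{thm:lb}
Fix $n\ge2$ and $\kappa\in(0,1/2)$. There is a constant $c>0$ such that, for all large $T$, each of the following holds for some distributions $D_1,\dots,D_T$ with $\mu\ge T/2$, each supported on at most two items.
\begin{enumerate}
\item[(i)] Every online algorithm with $\E[\ENVY]\le c\sqrt T$ has $\E[\LOSS]\ge c\,T^{-n/(2n-2)}$.
\item[(ii)] Every online algorithm with $\E[\ENVY]\le T^{1/2-\kappa}$ has $\E[\LOSS]\ge c\,(\log T/T)^{n/(2n-2)}$.
\end{enumerate}
The items are independent and arrive in the order $1,\dots,T$. The algorithm may know the distributions, randomize, and split or discard items.
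\end{theorem}

\begin{proof}
Let $N=\lfloor T/(4n)\rfloor$ and $R=T-N$. The first $R$ items are staples. Each of the last $N$ is a specialty with probability $1/2$ and is otherwise worthless to everyone. The number $S$ of specialties is binomial, and is independent of $Z=nr_n-R$. For a parameter $\tau\in(0,N/4]$, set
\[
\eta=\Big(\frac{\tau}{4nN}\Big)^{1/(n-1)},\qquad q=\Pr[S\le N/2-2\tau]>0.
\]
Write $E$ for the final envy, and suppose that
\begin{equation}\label{eq:budget}
\E[E]\le\frac{q\tau}{32n^2}.
\end{equation}
Lemma~\ref{lem:chain}(a) says that $E\ge(Z-S)/n$. By independence, $\E[E]\ge\Pr[Z>N/2-\tau]\cdot q\tau/n$, and hence $\Pr[Z>N/2-\tau]\le1/8$. By Markov's inequality, $\Pr[E>\tau/(4n^2)]\le1/8$. By symmetry, $\Pr[S\ge N/2]\ge1/2$. So with probability at least $1/4$ we have both $S-Z\ge\tau$ and $E\le\tau/(4n^2)$. In that event, Lemma~\ref{lem:chain}(b) gives
\[
W\ge\eta\Big(\frac\tau n-\frac\tau{4n}-\frac\tau{4n}\Big)=\frac{\eta\tau}{2n}.
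\]
Part (c) applies, because $R/n\ge3N\ge S+E$. Therefore
\[
\E[\LOSS]\ge\frac{\eta\tau}{8n^2T}=\Omega\big((\tau/T)^{n/(n-1)}\big).
\]

For (i), take $\tau=\sqrt N$. By the central limit theorem $q$ tends to a positive constant, so~\eqref{eq:budget} holds if $c$ is small.

For (ii), take $\tau=\frac13\sqrt{\kappa N\ln N}$. We use the standard moderate deviation estimate: $\ln\Pr[S\le N/2-x]=-(2+o(1))x^2/N$ when $x/\sqrt N\to\infty$ and $x/N\to0$. It gives $q=N^{-8\kappa/9+o(1)}$. So for large $T$ the right side of~\eqref{eq:budget} exceeds $T^{1/2-\kappa}$.
\end{proof}

Fractional comparisons are not essential here. In the event used above, every agent gains at least $\eta\tau/(2n^2)$, and dividing the staples integrally costs each agent less than $1$. The gain tends to infinity in (ii), and also in (i) when $n\ge3$. In those cases the theorem holds for Pareto efficiency among integral allocations too.

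\section{Conclusion and Future Directions}\label{sec:concl}

A relative uncertainty of $\eps$ about the supply costs an envy-free algorithm $\Theta(\eps^{n/(n-1)})$ in worst-case efficiency, for each fixed $n$. Independent items with total values $\Omega(T)$ behave like $\eps=\sqrt{\log T/T}$. At this level of precision, one sample per item is as good as full knowledge of the distributions, and an adversarial order is no worse than two seasons.

\paragraph{Computation Considerations.}
Our theorems assert that algorithms exist and make no claim about running time. The tariffs are explicit, but Lemma~\ref{lem:fix} uses a fixed point, and the algorithm of~\cite{KRR} is not efficient. For fixed $n$, both can be replaced at a small cost. Suppose that $V\ge1$ and that all instances have at most $T$ items. Triangulate $\mathcal W$ with mesh $T^{-3}$, compute a tariff at every vertex, and interpolate the payments linearly. The fixed-point argument gives a point $w$ with equal interpolated payments, which can be found by solving one linear program per cell. It satisfies $w_i\ge V/(4n^2T)$. Mixing the rules at the vertices of its cell violates (T1) and (T3) by $O(T^{-2})$, so the envy of the mixture is $O(1/T)$. Using the signing algorithm of~\cite{ALS} in Lemma~\ref{lem:round} then gives envy $O(\log T)$ with high probability, with polynomially many real arithmetic operations, roots and logarithms included.

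\paragraph{Future Directions.}
Theorems~\ref{thm:types} and~\ref{thm:lbtypes} differ by a factor of $O(n^3)$, and our proof of Theorem~\ref{thm:struct} gives $C_n=2^{O(n\log n)}$. We do not know the right dependence on $n$, or whether suitable weights can be found in time polynomial in $n$. Our rules also need an upper bound on the forecast error. It would be interesting to determine what a single rule can guarantee for all enlargements of a forecast, when $\eps$ is not given.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sample}}

For each $t$, condition on the unordered pair of draws from $D_t$. Independent fair coins then decide which member of each pair belongs to $I$. For a fixed test $f$, the sum $s=f(I)+f(\hat I)$ does not depend on the coins. The difference $f(I)-f(\hat I)$ is a sum of terms $\pm d_t$ with independent uniform signs, and $\sum_td_t^2\le s$ because $0\le f\le1$. If $s>0$, then
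\[
\Big|\sqrt{f(I)}-\sqrt{f(\hat I)}\Big|\le\frac{|f(I)-f(\hat I)|}{\sqrt s}.
\]
By Hoeffding's inequality, the left side exceeds $x$ with probability at most $2e^{-x^2/2}$. If $s=0$, the left side is zero.

Closed homogeneous halfspaces in $\mathbb R^n$ have VC dimension $n$, and open ones are their complements. By the Sauer--Shelah lemma, cones cut out at most $(2(2T+1)^n)^{n+1}$ subsets of the $2T$ draws. So the tests whose coefficients $\alpha,\beta$ are multiples of $1/T$ have only $T^{O(n^2)}$ distinct restrictions to the draws, with an absolute constant in the exponent. By a union bound, all of them deviate by at most $x=C'n\sqrt{\log T}$ with probability at least $1-T^{-2}$, for an absolute constant $C'$.

For an arbitrary test, round $\alpha$ and $\beta$ to the nearest multiples of $1/T$. This changes each of $f(I)$ and $f(\hat I)$ by at most $1$, and hence each square root by at most $1$. So $\dist(I,\hat I)\le x+2$. \qed

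\subsection{Proof of Lemma~\ref{lem:round}}

Recall that $\|Z\|_{\psi_2}=\inf\{c>0:\E[\exp(Z^2/c^2)]\le2\}$ is a norm. We use Theorem~1 of Kulkarni, Reis and Rothvoss~\cite{KRR}. It provides an online algorithm that, for any sequence of vectors $y_1,y_2,\dots$ fixed in advance with $\|y_t\|_2\le1$, chooses random signs $\xi_t$ such that $\|\langle e,\sum_{t\le T}\xi_ty_t\rangle\|_{\psi_2}\le10$ for every $T$ and every unit vector $e$.

Let $b=\lceil\log_2T\rceil$ and run $b$ independent copies of that algorithm in dimension $n^2$. When item $a^t$ arrives, replace its division by a probability vector $x^t$ whose coordinates are multiples of $2^{-b}$, changing each coordinate by at most $2^{-b}$. Over all items, this changes each $v_i(X_j)$ by at most $1$.

Then do the following for $\ell=b,\dots,1$. The vector $2^\ell x^t$ is integral and has an even sum, so it has an even number of odd coordinates. Let $z^{t,\ell}$ be $+1$ on half of these, $-1$ on the other half, and $0$ elsewhere. Send the vector $(z^{t,\ell}\otimes a^t)/n$, whose norm is at most $1$, to copy $\ell$. It returns a sign $\xi_{t,\ell}$, and we add $2^{-\ell}\xi_{t,\ell}z^{t,\ell}$ to $x^t$. The result is a probability vector whose coordinates are multiples of $2^{-(\ell-1)}$. After the last step $x^t$ is integral and names the recipient.

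These steps change agent $i$'s value for bundle $j$ by
\[
Z_{ij}=\sum_{\ell=1}^b2^{-\ell}\sum_{t=1}^T\xi_{t,\ell}\,z^{t,\ell}_j\,a^t_i.
\]
The input to copy $\ell$ depends only on the coins of the copies above it, so it is a fixed sequence once we condition on those coins. Each inner sum therefore has $\psi_2$-norm at most $10n$. By the triangle inequality, so does $Z_{ij}$. \qed

\end{document}
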